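# Model Selection by Resampled Loss Rank is Efficient for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Hutter (2010) proposed to select the model under which a resample is least likely to be fitted better than the actual data. They left the theory of this unsupervised loss rank principle open. We show that, for Gaussian data and Gaussian resampling, the logarithm of the loss rank is a measure of estimation risk. Every loss function determines an estimator whose squared error is bounded by its normalized log rank. Conversely, for least squares on any closed set, the normalized log rank is bounded in expectation by the risk at a slightly larger noise level. This gives an oracle inequality with leading constant $1+\varepsilon$ and a logarithmic remainder, with no convexity, smoothness or dimension assumption on the models. The main tool is a Kraft inequality for resampling schemes. We also analyze the bootstrap criterion proposed for graphical models. It is inconsistent as soon as the true graph lacks two edges, and in large tables it acts as AIC with the factor 2 replaced by $\varphi^3\log\varphi=2.038\ldots$, where $\varphi$ is the golden ratio.

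**Keywords.** Graphical models, Kraft inequality, loss rank principle, model selection, oracle inequality.

## 1 Introduction

**Model selection.** A selection criterion is called efficient if it leads to a risk close to that of the best candidate model. AIC (Akaike, 1973), $C_p$ and generalized cross-validation achieve this for linear models by correcting the empirical loss with a count of parameters (Li, 1987). Many models, especially in unsupervised learning, offer no useful count. A $k$-means fit, for instance, projects the data onto a nonconvex set and depends on them discontinuously. One would like a criterion that needs no description of the model and is still efficient.

**The loss rank principle.** The loss rank principle (LoRP) of Hutter (2007) is a candidate. Let $\mathrm{Loss}_m(y)$ be the empirical loss left after fitting model $m\in\mathcal M$ to a data set $y$, and let $K(y,\cdot)$ be the law of a resample of $y$. Tran and Hutter (2010) define

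$$\mathrm{LR}_m(y)=K\big(y,\{y':\mathrm{Loss}_m(y')\le \mathrm{Loss}_m(y)\}\big)\tag{1}$$

and select a minimizer $\hat m$. The rule has no penalty term and uses the losses only through comparisons. Its authors tested it on cluster analysis and graphical models, and deferred its justification.

**Earlier work.** For linear regression, with a volume in place of $K$, the loss rank has a closed form. Consistency and efficiency results were derived from that form by Hutter and Tran (2010) and Tran (2011). We know of no risk bound for (1) with resamples drawn around the data.

For other criteria, oracle inequalities with leading constant near one and unknown variance are available for linear estimators (Li, 1987; Arlot and Bach, 2009). With known variance, nonlinear estimators can be handled by Stein's formula if they are Lipschitz (Bellec and Zhang, 2021), and otherwise by splitting the data into two noisier copies (Nemirovski, 2000; Oliveira et al., 2021). Baraud et al. (2014) allow arbitrary estimators and unknown variance. Their bound has a larger constant and depends on how well the estimators are approximated by given linear spaces.

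This paper establishes the following properties of (1).

- For every positive symmetric resampling scheme, loss ranks coincide with ratios $Ku/u$ up to logarithmic factors (Section 2).
- In the Gaussian model, a small loss rank certifies a small estimation error, whatever the loss function (Section 3).
- Minimizing the loss rank competes with least squares on arbitrary closed sets. The noise level need only be known up to a constant factor (Section 3).
- The bootstrap criterion for graphical models is of AIC type (Section 4).

## 2 A Kraft Inequality for the Loss Rank

Let the data take values in a $\sigma$-finite measure space $(\mathcal Y,\mu)$, and write $Kf(y)=\int f(y')K(y,dy')$. A *loss* is any real measurable function on $\mathcal Y$. We call the Markov kernel $K$ *positive symmetric* if $\mu(dy)K(y,dy')$ is symmetric and $\langle f,Kf\rangle\ge0$ on $L^2(\mu)$. Examples are adding Gaussian noise, and flipping each binary label independently with a probability of at most $1/2$.

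**Theorem 1.** *Let $K$ be positive symmetric.*

*(a) For every measurable $u>0$, the loss $-\log u$ satisfies $\mathrm{LR}\le Ku/u$.*

*(b) For every loss there is a measurable $u:\mathcal Y\to(0,\infty)$, constructed from the function $\mathrm{LR}$, such that*

$$Ku/u\le C_0\,\mathrm{LR}\,\log^3(e/\mathrm{LR})\qquad\mu\text{-a.e.},$$

*where $C_0$ is an absolute constant.*

If resamples are drawn from a fixed distribution, then $Ku$ is constant, and the theorem is the familiar correspondence between ranks and code lengths. In general, $Ku/u$ is the ratio that defines the rate function of Donsker and Varadhan (1975). The dyadic step in the proof follows Bilu and Linial (2006).

*Proof of the theorem.* Part (a) is Markov's inequality.

For (b), let $B\subset\{\mathrm{LR}\le\alpha\}$ have finite measure. The pairs $(y,y')\in B^2$ with $\mathrm{Loss}(y')\le\mathrm{Loss}(y)$ have mass at most $\alpha\mu(B)$. By symmetry they carry at least half the mass of $B^2$, so

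$$\langle 1_B,K1_B\rangle\le2\alpha\mu(B).\tag{2}$$

For $\alpha=0$, positivity gives $K1_B=0$, and then $\mu(B)=\int K1_B\,d\mu=0$. Thus $\mathrm{LR}>0$ a.e.

Let $0<\alpha\le1$, and let $f\in L^2(\mu)$ vanish outside $\{\mathrm{LR}\le\alpha\}$. Put $B_i=\{2^i\le|f|<2^{i+1}\}$ and $b_i^2=4^i\mu(B_i)$, so that $\sum_i b_i^2\le\|f\|^2$. By (2), the Cauchy–Schwarz inequality for the form $\langle\cdot,K\cdot\rangle$, and $K1=1$,

$$\langle1_{B_i},K1_{B_k}\rangle\le\min\big\{2\alpha\sqrt{\mu(B_i)\mu(B_k)},\ \mu(B_i),\ \mu(B_k)\big\}.$$

Hence, for an absolute constant $C_1$,

$$\langle f,Kf\rangle\le4\sum_{i,k}\min\{\alpha,2^{-|i-k|}\}(b_i^2+b_k^2)\le C_1\alpha\log(e/\alpha)\|f\|^2 .$$

For $j\ge1$ let $A_j=\{e^{-j}<\mathrm{LR}\le e^{1-j}\}$. In operator norm we have shown

$$\|K^{1/2}1_{A_j}K^{1/2}\|=\|1_{A_j}K1_{A_j}\|\le C_1je^{1-j}.$$

Put $w=\sum_j e^{j-1}(4C_1j^3)^{-1}1_{A_j}$ and $T=w^{1/2}Kw^{1/2}$. For each partial sum $w'$ of $w$,

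$$\|w'^{1/2}Kw'^{1/2}\|=\|K^{1/2}w'K^{1/2}\|\le\sum_j\frac1{4j^2}<\frac12.$$

Monotone convergence gives $\|T\|\le1/2$.

Fix a positive $g\in L^2(\mu)$. Then $\psi=\sum_{k\ge0}T^kg$ is positive, finite a.e., and satisfies $T\psi\le\psi$. So $u=w^{1/2}\psi$, redefined as 1 on the null set where it is zero or infinite, satisfies $Ku/u\le1/w$ a.e. Finally, on $A_j$ we have $1/w\le4eC_1\mathrm{LR}\log^3(e/\mathrm{LR})$. ∎

## 3 The Loss Rank as a Measure of Risk

### 3.1 The loss rank criterion

We observe $Y\sim N(\theta,\sigma^2I_n)$ with an arbitrary mean $\theta\in\mathbb R^n$. A resample of $y$ is $y+\tau Z$, with $Z$ standard Gaussian. The choice $\tau=\sigma$ is the parametric bootstrap centred at the data. The list $\mathcal M$ is finite, and $\hat m$ minimizes $\mathrm{LR}_m(Y)$.

Define $\rho\in(0,1)$, $s$ and $\Lambda$ by

$$(1-\rho^2)\sigma^2=\rho\tau^2,\qquad s=\frac{1-\rho}{\rho\tau^2}=\frac1{(1+\rho)\sigma^2},\qquad \Lambda=\frac2{s(1-\rho)}.\tag{3}$$

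If $\tau\le\sigma$, then $\rho>0.618$, $1/\rho\le1+\tau^2/\sigma^2$ and $2\sigma^2\le\Lambda\le9\sigma^4/\tau^2$. Put

$$J(y)=\frac n2\log\frac1\rho-\frac{\|y-\theta\|^2}\Lambda,\qquad D_m=\log\mathrm{LR}_m+J,\qquad \mathrm{crit}(m)=\Lambda D_m(Y).$$

Since $J$ does not depend on $m$, the LoRP minimizes $\mathrm{crit}(m)$.

We call $m$ a *least squares model* if $\mathrm{Loss}_m(y)=\min_{c\in\mathcal F_m}\|y-c\|^2$ for a nonempty closed set $\mathcal F_m\subset\mathbb R^n$. Let $\Pi_m$ be the projection onto $\mathcal F_m$, which is unique almost everywhere. Its risk at noise level $a$ is

$$R_m(a)=\mathbf E\|\Pi_m(\theta+aZ)-\theta\|^2 .$$

Let $R^*$ be the minimum of $R_m(\sigma/\rho)$ over the least squares models in $\mathcal M$. The other models in the list may have arbitrary losses.

**Optimality property.** Throughout this section, $0<\varepsilon<1$ and $\varepsilon\sigma\le\tau\le\sigma$. The letter $C$ denotes constants that depend only on $\varepsilon$.

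**Theorem 2.** *(a) Every loss $\mathrm{Loss}_m$ determines a randomized estimator $\hat\theta_m$, constructed from the function $\mathrm{LR}_m$ and from $\sigma,\tau,\varepsilon$ only, with the following property. For all $\theta$ and all $x\ge1$, with probability at least $1-e^{-x}$,*

$$\|\hat\theta_m-\theta\|^2\le(1+\varepsilon)\,\mathrm{crit}(m)+C\sigma^2(x+\log n).$$

*(b) Every least squares model satisfies $\mathbf E\,\mathrm{crit}(m)\le R_m(\sigma/\rho)$.*

*(c) The model selected by the LoRP satisfies*

$$\mathbf E\|\hat\theta_{\hat m}-\theta\|^2\le(1+\varepsilon)R^*+C\sigma^2\log(2n|\mathcal M|).$$

We call $\hat\theta_m$ the *rank estimator* of model $m$. It uses no other model in the list, so (c) says that the selected model alone suffices to estimate $\theta$ about as well as the oracle. The ranks are evaluated at the observed data, and nothing is held out for the selection.

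The oracle is taken at a noise level enlarged by a factor of at most $1+\tau^2/\sigma^2$. For convex $\mathcal F_m$ this costs at most the square of that factor. Indeed, take $\theta=0$, $a\ge1$, $p=\Pi_m(y)$ and $q=\Pi_m(ay)$. The two projection inequalities give $\langle q-ap,q-p\rangle\le0$, whence $\|q\|\le a\|p\|$. If $\sigma^2\log(2n|\mathcal M|)=o(R^*)$ and $\varepsilon$ and $\tau/\sigma$ tend to zero slowly enough, the bound in (c) is $(1+o(1))R^*$.

The rank estimator cannot be replaced by $\Pi_m(Y)$. The point $\{\theta\}$ and the ball of radius $r<\|Y-\theta\|$ around it have the same loss rank under every resampling scheme, yet their projections have squared errors $0$ and $r^2$. The loss rank sees only how a model orders the data sets, so a general guarantee must concern an estimator derived from that ordering.

### 3.2 Proof of the optimality property

**An ideal resampling scheme.** Let $h(y)=\exp(-s\|y-\theta\|^2/2)$. Since $1+s\tau^2=1/\rho$, Gaussian integration gives

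$$\frac{Kh}{h}=e^{-J},\qquad Q(y,dy'):=\frac{h(y')}{Kh(y)}K(y,dy')=N\big(\theta+\rho(y-\theta),\,\rho\tau^2I\big)(dy').\tag{4}$$

Let $Y'\sim Q(Y,\cdot)$. By (3), $Y$ and $Y'$ have the same Gaussian law and coordinatewise correlation $\rho>0$. They are therefore i.i.d. given a common Gaussian component. In particular they are exchangeable, and for every measurable set $A$,

$$\mathrm P(Y\in A,\,Y'\in A)\ge \mathrm P(Y\in A)^2.\tag{5}$$

**From risk to rank.** We use the following inequality for the Wills functional (Vitale, 1996, 1999; see Mourtada, 2023, for its role in coding). For countably many vectors $c$ and real numbers $b_c$,

$$\log\mathbf E\exp\sup_c\big(\langle Z,c\rangle+b_c-\tfrac12\|c\|^2\big)\le\mathbf E\sup_c\big(\langle Z,c\rangle+b_c\big).\tag{6}$$

We recall the proof. By monotone convergence, assume the family is finite. Replace it by its convex hull, and $b$ by its least concave majorant. This preserves the right side and does not decrease the left. For $\lambda>0$ put

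$$H(\lambda)=(2\pi)^{-n/2}\int\exp\sup_c\big(\lambda b_c-\tfrac12\|z-\lambda c\|^2\big)dz.$$

The substitution $c'=\lambda c$ shows that the exponent is concave in $(z,\lambda)$. By Prékopa's theorem $\log H$ is concave, and $\log H(0+)=0$. Hence $\log H(1)\le\lim_{\lambda\downarrow0}\lambda^{-1}\log H(\lambda)$, which is (6).

*Proof of Theorem 2(b).* Translate so that $\theta=0$, and put

$$\Psi_a(y)=\sup_{c\in\mathcal F_m}\big(\langle y,c\rangle-\tfrac a2\|c\|^2\big).$$

Then $\mathrm{Loss}_m(y)=\|y\|^2-2\Psi_1(y)$. Apply Theorem 1(a) with $u=e^{-s\,\mathrm{Loss}_m/2}=he^{s\Psi_1}$. By (4),

$$D_m\le\log Qe^{s\Psi_1}-s\Psi_1 .$$

Under $Q$ we have $y'=\rho y+\sqrt\rho\,\tau Z$. Apply (6) to the vectors $s\sqrt\rho\,\tau c$, for $c$ in a countable dense subset of $\mathcal F_m$, with constants $s\rho\langle y,c\rangle-s\rho\|c\|^2/2$. These vectors have squared norm $s(1-\rho)\|c\|^2$, so

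$$D_m\le B_m:=s\,(Q\Psi_\rho-\Psi_1).\tag{7}$$

The supremum in $\Psi_\rho(y)$ is attained at $\Pi_m(y/\rho)$. Since $Q$ preserves the law of $Y$,

$$0\le\mathbf EB_m(Y)=s\,\mathbf E(\Psi_\rho-\Psi_1)(Y)\le\frac{s(1-\rho)}2\,\mathbf E\|\Pi_m(Y/\rho)\|^2=\frac{R_m(\sigma/\rho)}\Lambda .\qquad∎$$

**From rank to risk.** Theorem 1 replaces the loss by a function $u$. We first derive from $u$ an estimator that is accurate with some small probability, and then amplify that probability. The first step uses Föllmer's (1985) drift. Related links between the heat flow and quadratic risk are due to Brown (1971) and George et al. (2006).

Fix $\delta\in(0,1/2)$, depending only on $\varepsilon$, and put $\eta^2=\delta\varepsilon^2\tau^2/160$.

**Lemma 3.** *Let $u:\mathbb R^n\to(0,\infty)$ be measurable with $Ku<\infty$ a.e., and put $\tilde D=\log(Ku/u)+J$. There is a randomized map $g$, not depending on $\theta$, with the following property. If $\mathrm P(\tilde D(Y)\le\gamma)\ge p>0$, then*

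$$r^2:=\frac{\Lambda\,\big(\gamma+\delta^{-1}\log(4/p^2)\big)}{(1-\delta)^2}\ge0,$$

*and $\mathrm P(\|g(X')-\theta\|\le r)\ge\delta p^2/16$ for $X'\sim N(\theta,(\sigma^2+2\eta^2)I)$.*

*Proof.* Start a Brownian motion $(Y_t)_{0\le t\le\tau^2}$ at $Y_0=Y$, and reweight its law by $h(Y_{\tau^2})/Kh(Y_0)$. Under the new law $Y_{\tau^2}\sim Q(Y_0,\cdot)$. By Girsanov's theorem,

$$dY_t=-k_t(Y_t-\theta)\,dt+d\beta_t,\qquad k_t=\frac s{1+s(\tau^2-t)},$$

with $\beta$ a Brownian motion. We have $\int_0^{\tau^2}k_t^2\,dt=s(1-\rho)=2/\Lambda$.

Given its endpoints, the path is still a Brownian bridge. Hence $Y_t\sim N(\theta,\sigma_t^2I)$, where, with $a=t/\tau^2$,

$$\sigma_t^2=\sigma^2+a(1-a)\big(\tau^2-2(1-\rho)\sigma^2\big)=\sigma^2+a(1-a)\,\tau^2\,\frac{1-\rho}{1+\rho}.\tag{8}$$

Thus $Y_t$ is noisier than the data, and its marginal law can be simulated without knowing $\theta$.

Let $u_t(y)=\mathbf Eu(y+\sqrt{\tau^2-t}\,Z)$, which is finite and smooth for $0<t<\tau^2$. Define

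$$g_t(y)=y+k_t^{-1}\nabla\log u_t(y),\qquad f=u/h .$$

By (4), $\tilde D=\log(Qf/f)$. For a.e. starting point, $u_t(Y_t)$ is a strictly positive continuous martingale on $[0,\tau^2]$ under the Brownian law, which is equivalent to the reweighted law. So Itô's formula applies to its logarithm. Subtracting the same formula with $h$ in place of $u$ gives

$$\log\frac{f(Y_{\tau^2})}{Qf(Y_0)}=M-\frac V2,\tag{9}$$

where

$$M=\int_0^{\tau^2}k_t\langle g_t(Y_t)-\theta,d\beta_t\rangle,\qquad V=\int_0^{\tau^2}k_t^2\|g_t(Y_t)-\theta\|^2dt .$$

Let $A=\{\tilde D\le\gamma\}$. By (5) and exchangeability, with probability at least $p^2/2$ both endpoints lie in $A$ and $f(Y_{\tau^2})\ge f(Y_0)$. On this event the left side of (9) is at least $-\gamma$.

Also $\mathbf E\exp(\delta M-\delta^2V/2)\le1$. So $M\le\delta V/2+\delta^{-1}\log(4/p^2)$ outside an event of probability at most $p^2/4$. Consequently, with probability at least $p^2/4$,

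$$\int_0^{\tau^2}\|g_t(Y_t)-\theta\|^2\,\pi(dt)=\frac{\Lambda V}2\le(1-\delta)r^2,\qquad\pi(dt):=\frac\Lambda2k_t^2\,dt.$$

In particular $r^2\ge0$.

The measure $\pi$ is a probability with density at most $1/(\rho\tau^2)\le2/\tau^2$. On the last event, the times with $\|g_t(Y_t)-\theta\|\le r$ have $\pi$-measure at least $\delta$, hence Lebesgue measure at least $\delta\tau^2/2$. At least $\delta\tau^2/4$ of this lies in $\mathcal T=[\delta\tau^2/8,(1-\delta/8)\tau^2]$. For $t$ uniform on $\mathcal T$, we obtain

$$\mathrm P(\|g_t(Y_t)-\theta\|\le r)\ge\delta p^2/16.$$

By (3), $(1-\rho)/(1+\rho)=\rho\tau^2/((1+\rho)^2\sigma^2)\ge\varepsilon^2/5$. So (8) shows that $v_t:=\sigma_t^2-\sigma^2-2\eta^2$ lies in $[0,\tau^2/4]$ for $t\in\mathcal T$. Take $g(X')=g_t(X'+\sqrt{v_t}\,Z)$ with $t$ uniform on $\mathcal T$. ∎

The second step uses the Gaussian splitting device of Nemirovski (2000).

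**Lemma 4.** *For every randomized map $g$ there is a randomized estimator $\hat\theta(Y)$ with the following property. Suppose $\mathrm P(\|g(X')-\theta\|\le r)\ge p_0>0$ for $X'$ as in Lemma 3. Then for all $x\ge1$, with probability at least $1-4e^{-x}$,*

$$\|\hat\theta-\theta\|^2\le\frac{1+\delta}{1-\delta}\,r^2+C\sigma^2\big(x+\log(1/p_0)\big).$$

*The estimator does not depend on $\theta$, $r$, $p_0$ or $x$.*

*Proof.* Put $X=Y+\eta Z$ and $\tilde X=Y-(\sigma^2/\eta)Z$. These are independent, and $\tilde X\sim N(\theta,\omega^2I)$ with $\omega^2=\sigma^2+\sigma^4/\eta^2\le C\sigma^2$. Generate $c_j=g(X+\eta Z_j)$ for $j\ge1$, independently given $X$. Let $\hat\theta=c_{\hat\jmath}$, where $\hat\jmath$ minimizes

$$\|\tilde X-c_j\|^2+(8\omega^2/\delta)\log j .$$

Let $j^*$ be the first index with $\|c_j-\theta\|\le r$. To bound it, put $q(X)=\mathrm P(\|c_1-\theta\|\le r\mid X)$, and let $\Phi$ be the standard normal distribution function. If $q\equiv1$, then $j^*=1$. Otherwise $\Phi^{-1}\circ q$ is $1/\eta$-Lipschitz by the Neyman–Pearson lemma (see Cohen et al., 2019).

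Since $\mathbf Eq(X)\ge p_0$, we have $\mathrm P(q(X)\ge p_0/2)\ge p_0/2$. Apply Gaussian concentration about the median on both sides. With probability at least $1-e^{-x}$,

$$\Phi^{-1}(q(X))\ge\Phi^{-1}(p_0/2)-\frac{\sqrt{\sigma^2+\eta^2}}\eta\Big(\sqrt{2\log(2/p_0)}+\sqrt{2x}\Big),$$

and then $\log(1/q(X))\le C(x+\log(1/p_0))$. Given $X$, the index $j^*$ is geometric, so $j^*\le\lceil x/q(X)\rceil$ with probability at least $1-e^{-x}$. On these two events, $\log j^*\le C(x+\log(1/p_0))$.

The candidates are independent of $\tilde X$. So with probability at least $1-2e^{-x}$, for all $j$,

$$\langle\tilde X-\theta,c_j-c_{j^*}\rangle\le\omega\|c_j-c_{j^*}\|\sqrt{2(x+2\log j)} .$$

Write $\hat r=\|\hat\theta-\theta\|$. The definition of $\hat\jmath$ gives

$$\begin{aligned}\hat r^2&\le r^2+2\omega(\hat r+r)\sqrt{2(x+2\log\hat\jmath)}+(8\omega^2/\delta)\log(j^*/\hat\jmath)\\&\le r^2+\delta(\hat r^2+r^2)+(4\omega^2/\delta)(x+2\log j^*).\end{aligned}\tag{10}$$

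Rearranging proves the lemma. ∎

*Proof of Theorem 2(a) and (c).* Choose $\delta$ with $(1+\delta)/(1-\delta)^3=1+\varepsilon$. Take $u$ from Theorem 1(b), then $g$ from Lemma 3, then $\hat\theta_m$ from Lemma 4.

Given $x$, let $p=e^{-x}$. Let $\gamma$ be a $p$-quantile of $\tilde D(Y)$, so that $\mathrm P(\tilde D(Y)\le\gamma)\ge p\ge\mathrm P(\tilde D(Y)<\gamma)$. By the two lemmas, with probability at least $1-5e^{-x}$,

$$-Cx\le\gamma\le\tilde D(Y)\qquad\text{and}\qquad\|\hat\theta_m-\theta\|^2\le(1+\varepsilon)\Lambda\gamma+C\sigma^2x .$$

Put $z=\log(1/\mathrm{LR}_m(Y))$. Theorem 1(b) says

$$\tilde D(Y)\le D_m(Y)+\log C_0+3\log(1+z).$$

Here $D_m(Y)=J(Y)-z\le n/4-z$. Together with $\tilde D(Y)\ge-Cx$, this forces $z\le C(n+x)$. Hence $\gamma\le D_m(Y)+C(x+\log n)$. Replacing $x$ by $x+\log5$ gives (a).

A union bound and integration of the tail give

$$\mathbf E\max_m\big(\|\hat\theta_m-\theta\|^2-(1+\varepsilon)\,\mathrm{crit}(m)\big)_+\le C\sigma^2\log(2n|\mathcal M|).\tag{11}$$

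Since $\hat m$ minimizes $\mathrm{crit}$, part (c) follows from (11) and (b). ∎

### 3.3 Implementation

**Unknown noise level.** The selection of $\hat m$ does not use $\sigma$. The rank estimator can also do without it.

**Theorem 5.** *The rank estimators can be constructed from $\mathrm{LR}_m$, $\tau$ and $\varepsilon$ only, in such a way that for all $\theta$ and all $\sigma\in[\tau,\tau/\varepsilon]$,*

$$\mathbf E\|\hat\theta_{\hat m}-\theta\|^2\le\Big(1+\varepsilon+\frac{CR^*}{n\sigma^2}\Big)R^*+C\sigma^2\log(2n|\mathcal M|).$$

The extra term is negligible whenever the oracle risk per coordinate is $o(\sigma^2)$.

*Proof.* We remove $\sigma$ from the two lemmas.

In Lemma 3, it enters through $v_t\in[0,\tau^2/4]$ and $1/k_t\in[\tau^2,3\tau^2/\varepsilon^2]$. We guess both. Draw $v$ uniformly from $[0,\tau^2]$ and $\kappa$ uniformly from $[0,4\tau^2/\varepsilon^2]$. Set $W=X'+\sqrt v\,Z$, and output $W+\kappa\nabla\log u_t(W)$.

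Let $p_0=\delta p^2/16$. By the proof of Lemma 3 and Markov's inequality, with probability at least $p_0/2$,

$$\|g_t(Y_t)-\theta\|\le r\qquad\text{and}\qquad\|Y_t-\theta\|^2\le3n\sigma^2/p_0.$$

Suppose $v-v_t$ and $\kappa-1/k_t$ both lie in $[0,p_0\tau^2/(4\sqrt n)]$. By Pinsker's inequality, the laws of $W$ and $Y_t$ are then within $p_0/4$ in total variation. Moreover, if $W$ satisfies the two displayed bounds, the output differs from $g_t(W)$ by at most

$$\frac{p_0}{4\sqrt n}\|g_t(W)-W\|\le\delta r+\sigma.$$

So Lemma 3 holds with radius $(1+\delta)r+\sigma$ and probability $p_0^3/(Cn)$.

In Lemma 4, replace $\omega$ in the penalty by its value at $\sigma=\tau/\varepsilon$. In $\tilde X$, replace $\sigma$ by the following estimate. We have

$$\mathbf EJ(Y)=n\,\iota(\sigma^2),\qquad \iota(\sigma^2):=\frac12\Big(\log\frac1\rho-\frac{1-\rho}{1+\rho}\Big).$$

The derivative of $\iota$ with respect to $\rho$ is at most $-1/4$. By (3), $|\iota'|\ge1/(C\tau^2)$ on the permitted range. Let $\hat\sigma_m\in[\tau,\tau/\varepsilon]$ minimize $|n\,\iota(\hat\sigma_m^2)+\log\mathrm{LR}_m(Y)|$. Then

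$$|\hat\sigma_m^2-\sigma^2|\le C\sigma^2\min\Big\{1,\ \frac{|D_m(Y)|+|J(Y)-\mathbf EJ(Y)|}n\Big\}.$$

Use the same $Z$ for all $m$. The substitution moves $\tilde X$ by a distance $\zeta_m=|\hat\sigma_m^2-\sigma^2|\,\|Z\|/\eta$. This adds at most $2\zeta_m(\hat r+r)\le\delta(\hat r^2+r^2)+2\zeta_m^2/\delta$ to (10). With a smaller $\delta$, Theorem 2(c) therefore holds with an extra term $C\,\mathbf E\zeta_{\hat m}^2$.

To bound it, let $m^*$ attain $R^*$. By (7), $D_{\hat m}(Y)\le B_{m^*}(Y)$. Also $\mathrm{Var}\,J(Y)\le n$, and $Z$ is independent of $Y$. Hence

$$\mathbf E\zeta_{\hat m}^2\le C\sigma^2\big(1+n^{-1}\mathbf EB_{m^*}(Y)^2+\mathbf E\,D_{\hat m}(Y)_-\big).$$

The last expectation is at most $C\log(2n|\mathcal M|)$ by (11).

Finally, take $\theta=0$. The gradient of $\Psi_a$ is a.e. the maximizer in its definition, and the norm of this maximizer is nonincreasing in $a$. The Gaussian Poincaré inequality thus bounds the variances of $\Psi_1(Y)$ and $\Psi_\rho(Y)$, and so of $Q\Psi_\rho(Y)$, by $\sigma^2R^*$. Therefore $\mathbf EB_{m^*}(Y)^2\le(R^*/\Lambda)^2+4R^*/\sigma^2$. Since $R^*/n\le\sigma^2+R^{*2}/(n\sigma^2)$, the theorem follows. ∎

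**Convex losses.** If the losses have convex sublevel sets, a much simpler estimator works. Let $\bar y_m$ be the mean of the resamples that model $m$ fits at least as well as $Y$. We extrapolate from the data through this mean:

$$\bar\theta_m=Y+\frac{\bar y_m-Y}{1-\rho}.$$

**Theorem 6.** *If all losses have convex sublevel sets, then for $0<\delta\le1$,*

$$\mathbf E\|\bar\theta_{\hat m}-\theta\|^2\le\frac{1+\delta}\rho\Big(R^*+\frac{2\Lambda}\delta\big[3+\log(|\mathcal M|(n+2))\big]\Big).$$

*Proof.* Let $j(y)=\lfloor s\|y-\theta\|^2/2\rfloor$, and put

$$G_m(y)=\{y':\mathrm{Loss}_m(y')\le\mathrm{Loss}_m(y),\ j(y')=j(y)\},\qquad q_m(y)=Q(y,G_m(y)).$$

For $A=\{q_m\le\alpha,\ j(\cdot)=i\}$, the argument for (2) gives $\mathrm P(Y,Y'\in A)\le2\alpha\mathrm P(Y\in A)$. By (5), $\mathrm P(Y\in A)\le2\alpha$.

Let $\ell=1+\max_m\log(1/q_m(Y))$. A union bound gives

$$\mathbf E[\ell\mid j(Y)=i]\le2+\log\frac{2|\mathcal M|}{\mathrm P(j(Y)=i)}.$$

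The nonnegative integer $j(Y)$ has mean at most $n/2$, hence entropy at most $1+\log(1+n/2)$. So $\mathbf E\ell\le3+\log(|\mathcal M|(n+2))$.

Fix $Y$ and $m$. Let $\nu$ be $K(Y,\cdot)$ conditioned on the sublevel set of $Y$, and let $\nu'$ be $Q(Y,\cdot)$ conditioned on $G_m(Y)$. On $G_m(Y)$ we have $h(y')\le e\,h(Y)$. So (4) gives

$$\mathrm{KL}(\nu'\|\nu)\le D_m+\ell,\qquad \mathrm{KL}(\nu'\|Q(Y,\cdot))\le\ell .$$

Now use the transportation inequality (Bobkov and Ledoux, 2000). If $\lambda$ is an isotropic Gaussian of variance at most $\tau^2$ conditioned on a convex set, the means of $\nu'$ and $\lambda$ differ by at most $\tau\sqrt{2\mathrm{KL}(\nu'\|\lambda)}$. Apply this with $\lambda=\nu$ and with $\lambda=Q(Y,\cdot)$, whose mean is $Y+(1-\rho)(\theta-Y)$. We get

$$\|\bar\theta_m-\theta\|^2\le\frac{2\tau^2}{(1-\rho)^2}\big(\sqrt{D_m+\ell}+\sqrt\ell\big)^2\le\frac{(1+\delta)\Lambda}\rho\Big(D_m+\frac{2\ell}\delta\Big).$$

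Take $m=\hat m$ and use Theorem 2(b). ∎

**Remarks on computation.** Our results concern the exact loss rank. For a good model it is exponentially small in $n\tau^2/\sigma^2$, so plain Monte Carlo will not estimate it when this quantity is large. We make no claim that the general rank estimator can be computed efficiently.

## 4 Applications in Unsupervised Learning

### 4.1 The number of clusters

Let $Y$ consist of $n_0$ points in $\mathbb R^d$, each observed with Gaussian noise, so that $n=n_0d$. Let $\mathcal F_k$ be the set of configurations with at most $k$ distinct points. It is closed, and the squared distance to it is the optimal $k$-means objective.

Theorems 2 and 5 therefore apply to the whole list $k=1,\dots,n_0$, with remainder $C\sigma^2\log(2n)$. The number of clusters selected by the LoRP is nearly optimal for recovering the noiseless points. No separation or balance of the clusters is needed, nor even the existence of true clusters.

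### 4.2 Graphical modelling

We now consider the graphical criterion exactly as Tran and Hutter (2010) proposed it. The data are the counts $(n_i)$ of $n$ i.i.d. observations in a fixed contingency table, with at least two levels per variable. Resamples are drawn by Efron's bootstrap. With $\hat m_i$ the fitted counts under the graph $G$,

$$\mathrm{Loss}_G=-\sum_i\big[n_i\log\hat m_i-\log n_i!\big].$$

Assume that the true cell probabilities $p_i$ are positive and not all equal. There is then a true graph $G_0$ such that $p$ belongs to model $G$ if and only if $G\supseteq G_0$ (Lauritzen, 1996). Let $T_G$ be the deviance of $G$ and $d_G$ its residual degrees of freedom. For $z\in\mathbb R^d$ with $\|z\|^2=T$, put

$$F(d,T)=\mathrm P(\|z+Z\|^2\le T).$$

**Theorem 7.** *(a) Let $n\to\infty$. If $G\supseteq G_0$ and $G$ is not complete, then $\mathrm{LR}_G-F(d_G,T_G)\to0$ in probability. For all other graphs, $\mathrm{LR}_G\to1/2$ in probability.*

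*(b) If $G_0$ lacks exactly one edge, the LoRP selects it with probability tending to one. If $G_0$ lacks two or more edges, this probability has a limit superior less than one.*

*(c) Let $\varphi=(1+\sqrt5)/2$. If $d\to\infty$, $T/d\to1$, and $k,\Delta\ge0$ are $o(d)$, then*

$$\log\frac{F(d-k,T-\Delta)}{F(d,T)}=\frac{(\varphi^3\log\varphi)\,k-\Delta}{2\varphi^3}+o(1+k+\Delta).$$

In a large, well-filled table, the LoRP thus accepts $k$ extra parameters when they lower the deviance by more than about $2.038k$. AIC requires $2k$. A single superfluous parameter is accepted with probability close to $\mathrm P(\chi_1^2>2.038)\approx0.153$.

Part (b) agrees with the simulations of Tran and Hutter (2010). Their three-vertex graph lacks exactly one edge and was always recovered at large $n$. Their six-vertex graph lacks nine edges and was often missed.

*Proof of the theorem.* (a) When the cell proportions are bounded away from zero, Stirling's formula gives

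$$\mathrm{Loss}_G=\tfrac12T_G+\tfrac12\sum_i\log n_i+\mathrm{const}(n)+O(1/n).$$

The deviance is $2n$ times the Kullback–Leibler distance from the empirical proportions to the model. This distance is a smooth function on the open simplex.

Put $U_n=((n_i-np_i)/\sqrt{np_i})_i$, and for a resample put $U_n'=((n_i'-n_i)/\sqrt{np_i})_i$. Then $U_n$, and $U_n'$ conditionally on the data, are asymptotically standard Gaussian in the hyperplane orthogonal to $(\sqrt{p_i})_i$. There are three cases.

- If $p$ is not in model $G$, the gradient $\log(p/p_G)$ of the distance is not constant, where $p_G$ is the projection of $p$ onto the model. The change in loss, divided by $\sqrt n$, has a centred nondegenerate normal limit.
- If $G$ is complete, then $T_G=0$. The change in loss, multiplied by $\sqrt n$, is $\frac12\sum_iU'_{n,i}/\sqrt{p_i}+o_P(1)$. Its limit is centred normal, and is nondegenerate because $p$ is not uniform.
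- Otherwise, the usual quadratic expansion gives deviances $\|P_GU_n\|^2+o_P(1)$ for the data and $\|P_G(U_n+U_n')\|^2+o_P(1)$ for the resample. Here $P_G$ is an orthogonal projection of rank $d_G$. The change in $\sum_i\log n_i$ is $o_P(1)$.

The first two cases give the limit $1/2$, and the third gives $F(d_G,T_G)$.

(b) A ball lies strictly inside a supporting half-space, so $F<1/2$. If $G_0$ lacks one edge, it is the only non-complete graph containing $G_0$. Since $T_{G_0}$ is tight, the first claim follows from (a).

Otherwise choose a non-complete $G_1\supsetneq G_0$. Then $T_{G_1}$ and $T_{G_0}-T_{G_1}$ converge to independent chi-squared variables with positive degrees of freedom. The function $F(d,\cdot)$ is continuous, is positive on $(0,\infty)$, and vanishes at zero. So $G_1$ has strictly smaller limiting rank than $G_0$ when $T_{G_1}$ is small enough and $T_{G_0}-T_{G_1}\in[1,2]$. This event has positive limiting probability.

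(c) Use (3) and (4) in dimension $d$, with $\theta=0$, $\tau=1$ and $\sigma^2=T/d$. Then $(1-\rho^2)T=\rho d$, so $\rho\to1/\varphi$. With $S=\|y'\|^2-T$,

$$F(d,T)=e^{-J}\,\mathbf E_Q\big[e^{sS/2}1_{S\le0}\big],\qquad J=\frac d2\log\frac1\rho-\frac{(1-\rho)^2}{2\rho}T .$$

Under $Q$, the variable $S$ has mean zero and variance $v=2\rho^2d+4\rho^3T$. Choose $z$ with equal coordinates. Then $S$ is a sum of $d$ i.i.d. terms with bounded third moments, whose characteristic function is bounded in modulus by $(1+4\rho^2\xi^2)^{-1/4}$. By Fourier inversion, the density of $S/\sqrt v$ converges uniformly to the standard normal density. Hence

$$F(d,T)=(1+o(1))\,\frac{2e^{-J}}{s\sqrt{2\pi v}}.$$

The same holds at $(d-k,T-\Delta)$, and the ratio of the two prefactors tends to one.

It remains to compare the exponents. The equation $(1-\rho^2)T=\rho d$ says that $\partial J/\partial\rho=0$. So, regarding $J$ as a function of $(d,T)$,

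$$\frac{\partial J}{\partial d}=\frac12\log\frac1\rho\to\frac{\log\varphi}2,\qquad\frac{\partial J}{\partial T}=-\frac{(1-\rho)^2}{2\rho}\to-\frac1{2\varphi^3},$$

uniformly on the segment between the two points. Integrating along it proves (c). ∎

## 5 Conclusion

The LoRP was put forward as a selection rule that needs no knowledge of the inner structure of the models. For Gaussian data we have shown that this generality is compatible with efficiency. A small resampled loss rank certifies an accurate estimator for any loss function, and an accurate least squares fit produces a small loss rank for any closed model. The graphical case shows that this optimality concerns estimation: the bootstrap loss rank behaves like AIC and does not in general identify the true graph.

Theorem 1 requires no Gaussian assumption. It may therefore serve as a starting point for risk bounds under other resampling schemes, such as flipping a small fraction of the labels in classification.
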